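\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\HF}{\mathrm{HF}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Conv}{\mathrm{conv}}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\wck}{\omega_1^{\mathrm{CK}}}
\newcommand{\zero}{\mathbf{0}}

\title{Optimal Convergence Variants under Modular Refinement of
Synchronous Event-B Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Convergence Variants under Modular Refinement}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ferrarotti et al.\ obtain a natural-number variant for a convergent Event-B
machine from a refinement that runs the whole machine ahead of time. We
determine what remains of this result for machines made of synchronous
components, when each component may only add private auxiliary variables and
the traces must be preserved. Draw an edge from each component with unbounded
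choice to every other such component that it cannot read. If this graph is
acyclic and its longest path has $k$ vertices, then variants with values below
$\omega\cdot k$ can always be obtained, and no smaller ordinal suffices. If it
has a cycle, then no computable ordinal suffices. For divergence, a cycle of
components that cannot read their successors rules out every computable bound
even when all choices are binary. The upper bound uses first-order definable
refinements. The lower bounds use decidable machines and allow arbitrary
relations on the hereditarily finite sets in the refinement.
\end{abstract}

\section{Introduction}

In state-based methods such as Event-B \cite{abrial}, liveness is proved with
variants, i.e.\ with quantities that decrease in a well-founded order until
the desired state is reached. Hoang and Abrial \cite{hoang} based their rules
for liveness on variants for convergence and divergence. The order that a
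variant needs depends on the non-determinism of the machine. Natural numbers
suffice for convergence if every choice is among finitely many values, whereas
Apt and Plotkin \cite{apt} showed that choices among countably many values
require all computable ordinals.

Ferrarotti, Rivi\`ere, Schewe, Singh and A\"{\i}t Ameur avoid these ordinals
in their work on the logic LTL(EB) \cite{frs}. They replace a convergent
machine by a refinement with the same visible traces, which executes a copy of
the machine in advance, stores the states in a list, and then replays them.
The length of the list is the variant \cite[Lemma~3]{frs}. We call this result
the \emph{buffer lemma}. The strategy of adding variants by refinement also
underlies the richer logic TREBL \cite{trebl}. The list is a prophecy variable
in the sense of Abadi and Lamport \cite{abadi}. Numerical prophecies appear as
timers in the work of Lotan et al.\ \cite{lotan}, where they serve a reduction
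to termination, so that a wrong prediction may block the system.

The buffer lemma treats the machine as a whole: the list holds the future of
all variables, and every update depends on it. However, large Event-B models
are decomposed into sub-machines that are then refined separately
\cite{hallerstede,silva}, and a security policy may forbid one variable to
depend on another \cite{denning}. This raises the question whether the buffer
lemma can be improved so that it respects the structure of the machine.

Here we answer this question for machines whose components move synchronously.
An \emph{architecture} says which components read which others, and which have
unbounded choice. A \emph{modular refinement} gives each component a private
auxiliary variable and preserves the set of traces. In particular, it
introduces no deadlock. The \emph{blind graph} has the components with
unbounded choice as vertices, and an edge $i\to j$ if $i$ does not read $j$.
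We prove that the least ordinal which bounds the convergence variants
obtainable by modular refinement, over all convergent machines with a given
architecture, is
\[
\begin{cases}
\omega\cdot k & \text{if the blind graph is acyclic, with longest path on $k$ vertices,}\\
\wck & \text{if the blind graph has a cycle.}
\end{cases}
\]
As usual, $\wck$ is the first non-computable ordinal. So the buffer lemma has
a modular version exactly when the blind graph has no edges. Each further
vertex on the longest path costs one copy of $\omega$, and two components with
unbounded choice that do not read each other bring back the full bound of Apt
and Plotkin. For divergence we show that binary choices already have this last
effect.

We are not aware of earlier bounds on variants that depend on an architecture.
The dichotomy resembles the one in distributed synthesis, where hierarchical
information gives decidability and information forks destroy it
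\cite{pnueli,finkbeiner}, but the problem and the proofs are different. Our
lower bounds adapt an idea from set theory: to meet a density requirement on
some coordinates while coding information in another one. It is used to
construct Cohen generics without a common extension and goes back to
Mostowski, see \cite{habic}.

\paragraph{Organisation of the Paper.}
Section~\ref{sec:prelim} defines architectures, modular refinements and
variants. In Section~\ref{sec:upper} we construct variants below
$\omega\cdot k$. Section~\ref{sec:lower} proves the lower bounds, first for
cycles and then for paths, and ends with the classification.
Section~\ref{sec:conclusion} discusses its scope.

\section{Modular Refinement in Event-B}\label{sec:prelim}

As in \cite{frs}, values are taken from the set $\HF(A)$ of hereditarily
finite sets over a finite set $A$ of atoms. It is countable and contains
natural numbers, tuples and lists. We write $\|x\|$ for the set-theoretic rank
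of $x$. For each $N$ only finitely many values satisfy $\|x\|\le N$. By
\emph{definable} we mean first-order definable in the standard structure
$\HF(A)$. Decidable relations on pure sets are definable, and definitions may
quantify over finite sequences.

\subsection{Machines over an Architecture}

An \emph{architecture} $\Arch=(C,R,U)$ consists of a finite set $C$ of
\emph{components}, a set $R(i)\subseteq C$ with $i\in R(i)$ for each $i\in C$,
and a non-empty set $U\subseteq C$. We say that $i$ \emph{reads} the members
of $R(i)$, and that the members of $U$ have \emph{unbounded choice}. The
\emph{blind graph} of $\Arch$ has vertex set $U$ and an edge $i\to j$ iff
$j\notin R(i)$.

A \emph{machine $M$ over $\Arch$} has a state variable $v_i$, possibly a
tuple, for each $i\in C$. Besides the initialisation it has one event, which
is always enabled. The two actions are the lists of simultaneous assignments
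\[
v_i :\!|\; I_i(v_i') \quad (i\in C)
\qquad\text{and}\qquad
v_i :\!|\; P_i(\bar v|_{R(i)},v_i') \quad (i\in C)
\]
with definable predicates $I_i$ and $P_i$. Here $\bar v|_{R(i)}$ lists the
variables $v_j$ with $j\in R(i)$. Alternative events of one component are
combined by disjunction in $P_i$. The solutions $v_i'$ of these predicates are
the \emph{options} of $i$. At initialisation and in every reachable state the
set of options must be non-empty, and it must be finite if $i\notin U$.

Thus all traces $S_0,S_1,\dots$ are infinite. We call $S_n$ the state at
\emph{time} $n$ and write $S_n(v_i)$ for the value of $v_i$ in it. A
\emph{run} is a finite, possibly empty, initial segment of a trace, and its
length is its number of states. For a state formula $\varphi$ we write
$M\models\Conv(\varphi)$ if every trace has infinitely many states satisfying
$\neg\varphi$, and $M\models\Div(\varphi)$ if every trace has only finitely
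many. The former is the existence condition $\square\lozenge\neg\varphi$, the
latter the persistence condition $\lozenge\square\varphi$.

\subsection{Modular Refinements}

\begin{definition}
A \emph{modular refinement} $M'$ of $M$ adds a variable $a_i$ for each
$i\in C$ and has the assignments
\[
v_i,a_i :\!|\; I'_i(v_i',a_i')
\qquad\text{and}\qquad
v_i,a_i :\!|\; P'_i(\bar v|_{R(i)},a_i,v_i',a_i'),
\]
where $I_i'$ and $P_i'$ are arbitrary relations on $\HF(A)$. Each assignment
must have a solution at initialisation and in every reachable state,
respectively, and the projections to $\bar v$ of the traces of $M'$ must be
exactly the traces of $M$. The refinement is \emph{definable} if all $I_i'$
and $P_i'$ are.
\end{definition}

Every component, also outside $U$, may choose among infinitely many values
for $a_i$. Its new predicates may be designed with full knowledge of $M$ and
of the property to be proved. The restriction is only that $i$ reads no other
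auxiliary variable, and no variable of $M$ outside $R(i)$.

Let $\tau=S_0,S_1,\dots$ be a run or trace of $M$. A \emph{local run} of $i$
along $\tau$ is a sequence $\rho=y_0,y_1,\dots$ of values, not longer than
$\tau$, which satisfies
\[
I_i'(S_0(v_i),y_0)
\qquad\text{and}\qquad
P_i'(S_n|_{R(i)},y_n,S_{n+1}(v_i),y_{n+1})
\]
whenever the indices occur in $\rho$. It is \emph{full} if it is as long as
$\tau$.

\begin{lemma}\label{lem:local}
Let $M'$ be a modular refinement of $M$ and $\tau$ a run or trace of $M$.
\begin{enumerate}
\item The runs or traces of $M'$ with projection $\tau$ correspond to the
families $(\rho_i)_{i\in C}$ of full local runs along $\tau$. Every component
has such a local run.
\item Whether $\rho$ is a local run of $i$ along $\tau$ depends only on the
values of $\bar v|_{R(i)}$ in $\tau$.
\item If $\tau S$ is a run of $M$ and $S(v_i)$ is the only option of $i$ after
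$\tau$, then every full local run of $i$ along $\tau$ extends to one along
$\tau S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The predicates of $M'$ are the conjunctions of those of its components, and
every trace of $M$ is a projection of a trace of $M'$. This gives (1) and (2),
as well as (3) for empty $\tau$. For non-empty $\tau$, use (1) to complete the
given local run to a run of $M'$, and continue it to a trace. The projection
is a trace of $M$, so the next value of $v_i$ is $S(v_i)$. The next value of
$a_i$ gives the extension.\qed
\end{proof}

\subsection{Variants}

A \emph{variant for $\Conv(\varphi)$} on a machine is a map $t$ from its
reachable states to ordinals such that $t(S')<t(S)$ whenever $S\models\varphi$
and $S'$ is a successor of $S$. A \emph{variant for $\Div(\varphi)$} never
increases along a step and decreases along every step from a state satisfying
$\neg\varphi$. The \emph{height} of $t$ is the least ordinal greater than all
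its values. On a refinement, $t$ may depend on all variables, including all
auxiliary ones.

These are the conditions $\mathrm{var}_c$ and $\mathrm{var}_d$ of \cite{frs},
restricted to reachable states. A variant with values in any well-founded
order yields one in our sense by taking ranks. In \cite{frs} the values lie in
$\HF(A)$ and are ordered by inclusion of their transitive closures. For such a
variant $t$ the cardinality $|\TC(t)|$ is a variant of height at most
$\omega$. Conversely, natural numbers are available in that order as von
Neumann ordinals. Ordinals below $\omega\cdot k$ are represented by
lexicographically ordered pairs in $\{0,\dots,k-1\}\times\mathbb N$.

The refinement in the buffer lemma also takes hidden steps. We could allow a
component to take private steps that change only $a_i$, provided they neither
block the common step nor delay it forever. This would not affect our lower
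bounds, because a finite sequence of private steps can be merged with the next
common step, and a variant remains a variant after the merging.

\section{Existence of Variants}\label{sec:upper}

For an acyclic blind graph let the \emph{level} of $i\in U$ be the number of
vertices on a longest path starting in $i$. If $i$ does not read $j\in U$,
then $j$ has a smaller level than $i$.

\begin{lemma}\label{lem:upper}
Let the blind graph of $\Arch$ be acyclic, with longest path on $k$ vertices.
Every machine $M$ over $\Arch$ with $M\models\Conv(\varphi)$ has a definable
modular refinement with a definable variant for $\Conv(\varphi)$ of height at
most $\omega\cdot k$.
\end{lemma}

We first describe the idea. A component cannot know how large the choices of
the components hidden from it are. So it considers all bounds $N$, one at each
time $N$, and promises to keep its own choices small as long as its
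observations are consistent with that bound and with $\varphi$ having held
since. K\"onig's lemma shows that every promise expires, so no trace is lost.
While $\varphi$ holds, the promises bind the levels one after the other, and
waiting for each level takes one countdown.

\begin{proof}
Call an option $x$ of a component \emph{$N$-small} if $\|x\|\le N$ or $\|x\|$
is minimal among its current options. There is always an $N$-small option,
there are only finitely many, and they remain small when $N$ grows. A
component is \emph{$N$-small on a run} if all its choices on the run,
including the initial one, are $N$-small.

\textbf{Pending numbers.}
Let $i\in U$ and let $S_0,\dots,S_n$ be a run of $M$. A number $N\le n$ is
\emph{pending for $i$ at time $n$} if there is a run $T_0,\dots,T_n$ of $M$
such that
\begin{enumerate}
\item[(a)] $T_p|_{R(i)}=S_p|_{R(i)}$ for all $p\le n$,
\item[(b)] $T_p\models\varphi$ for all $p$ with $N\le p\le n$, and
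\item[(c)] every component in $U\setminus R(i)$ is $N$-small on
$T_0,\dots,T_n$.
\end{enumerate}
This depends only on the values that $i$ has read.

On a fixed trace, each $N$ is pending for $i$ at only finitely many times.
Indeed, the runs of all lengths that satisfy (a)--(c) form a tree. It is
finitely branching, because the choices in $R(i)$ are fixed by (a), those in
$U\setminus R(i)$ are limited by (c), and the other components have finitely
many options. An infinite branch would contradict $\Conv(\varphi)$ by (b). By
K\"onig's lemma the tree is finite.

\textbf{The refinement.}
At time $n$ the variable $a_i$ records $S_p|_{R(i)}$ for all $p<n$. For
$i\notin U$ nothing else changes. For $i\in U$ it also holds natural numbers
$b_i(0),\dots,b_i(n)$, called \emph{budgets}. At initialisation $i$ chooses
$v_i$ as in $M$ and an arbitrary $b_i(0)$. In the step from time $n$ it
chooses an option of $M$ that is $b_i(N)$-small for every $N$ pending for $i$
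at time $n$, and an arbitrary $b_i(n+1)$.

An option of minimal rank is always allowed, so no deadlock arises. Every
trace of this machine $M'$ projects to a trace of $M$. Conversely, given a
trace of $M$, choose $b_i(N)\ge\|S_{n+1}(v_i)\|$ for the finitely many $n$ at
which $N$ is pending for $i$. These budgets lift the trace to $M'$. Hence $M'$
is a modular refinement.

\textbf{The variant.}
A reachable state of $M'$ determines the time $n$, the run $S_0,\dots,S_n$ of
$M$, and the budgets chosen so far. If $S_n\not\models\varphi$, put $t=0$.
Otherwise let $N_0$ be least such that $S_{N_0},\dots,S_n$ all satisfy
$\varphi$. For $1\le j\le k$, if $N_{j-1}$ is defined and $N_{j-1}\le n$, put
\[
N_j=\max\bigl\{\,N_{j-1},\ b_i(N_{j-1}),\ \|S_p(v_i)\| \;:\;
i\in U,\ p\le N_{j-1}\,\bigr\}.
\]
Once defined, these numbers do not change while $\varphi$ continues to hold.
We claim:
\begin{quote}
$(*)$ If $N_j$ is defined, then every component of level at most $j$ is
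$N_j$-small on $S_0,\dots,S_n$.
\end{quote}
For $j=0$ there is nothing to prove. Let $j\ge1$. By induction the components
of level less than $j$ are $N_{j-1}$-small, hence $N_j$-small. Let $i$ have
level $j$. Its values up to time $N_{j-1}$ have rank at most $N_j$. For
$N_{j-1}\le p<n$ the actual run $S_0,\dots,S_p$ witnesses that $N_{j-1}$ is
pending for $i$ at time $p$: condition (b) holds as $N_{j-1}\ge N_0$, and (c)
holds as the members of $U\setminus R(i)$ have level less than $j$. So the
choice of $S_{p+1}(v_i)$ is $b_i(N_{j-1})$-small, hence $N_j$-small. This
proves $(*)$.

Let $j$ be largest such that $N_j$ is defined. Then $j\ge1$, and $N_j>n$ if
$j<k$. If $j=k$, let $d$ be the largest number such that $S_0,\dots,S_n$
extends to a run of $M$ with $d$ further states, all satisfying $\varphi$, on
which all components in $U$ are $N_k$-small. By $(*)$ the value $0$ qualifies,
and by K\"onig's lemma there is a largest one. Put
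\[
t=\begin{cases}
\omega\cdot(k-j)+(N_j-n) & \text{if } j<k,\\
d+1 & \text{if } j=k.
\end{cases}
\]
Then $0<t<\omega\cdot k$. Consider a step from such a state. If $\varphi$
becomes false, $t$ drops to $0$. Suppose that $\varphi$ stays true. If $j<k$,
then either $j$ is unchanged and $N_j-n$ decreases, or $j$ increases and $t$
falls below the old value of $\omega\cdot(k-j)$. If $j=k$, then by $(*)$ all
components in $U$ are still $N_k$-small after the step, so $d$ decreases.
Thus $t$ is a variant.

The definitions of $M'$ and $t$ quantify only over values and finite runs, so
both are definable.\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now construct machines on which no modular refinement does better. They
have decidable predicates, and the state formulae used are decidable as well.
We use Baire category in its standard form \cite{kechris}: a set is
\emph{meagre} if it is a countable union of nowhere dense sets, and no
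non-empty open subset of a complete metric space is meagre.

\subsection{Machines in Rounds}

Select distinct components and name them $1,\dots,r$. In a \emph{machine in
rounds} all other components keep the value $\emptyset$. For $1\le c\le r$ the
variable $v_c$ holds the current time and a list of \emph{letters}, initially
$0$ and the empty list. In the step from time $n$ all these clocks advance,
and the component $c\equiv n+1\pmod r$ appends a letter to its list.

The $r$ steps starting at a multiple of $r$ form a \emph{round}, which we
identify with the tuple $(x_1,\dots,x_r)$ of its letters. The letters available
to a component will depend only on the letters chosen earlier in the same
round. So if $\Gamma$ is the countable set of possible rounds, the traces
correspond to the sequences $\xi\in\Gamma^\omega$. A word $\sigma\in\Gamma^*$
determines a run $\tau_\sigma$ of length $r|\sigma|+1$. The values of $v_c$
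depend only on the letters of $c$. Each of our machines has a distinguished
round $\zero\in\Gamma$.

Give $\Gamma^\omega$ its usual complete metric, whose basic open sets are the
cylinders $[\sigma]$ of sequences extending $\sigma$. Fix a modular refinement
$M'$ and a component $a\in\{1,\dots,r\}$. For a finite sequence $\rho$ of
values let
\[
X_\rho=\{\xi\in\Gamma^\omega : \rho \text{ is an initial segment of a full
local run of $a$ along } \xi\}.
\]
We call $(\rho,\sigma)$ \emph{rich for $a$} if $|\rho|\le r|\sigma|+1$ and
$X_\rho\cap[\sigma']$ is non-meagre for every $\sigma'$ extending $\sigma$.
Informally, whatever $a$ has predicted in $\rho$, it has not excluded any
finite continuation of $\sigma$.

\begin{lemma}\label{lem:rich}
\begin{enumerate}
\item The pair of empty sequences is rich for $a$. If $(\rho,\sigma)$ is rich
for $a$ and $\sigma'$ extends $\sigma$, then $(\rho,\sigma')$ is rich for $a$,
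and $\rho$ extends to a full local run along $\tau_{\sigma'}$.
\item Let $(\rho,\sigma)$ be rich for $a$, let $\ell\ge|\rho|$, and suppose
that $a$ does not read $b\in\{1,\dots,r\}$. Then there are an extension $\rho'$
of $\rho$ of length $\ell$ and a word $w\in\Gamma^*$ with the following
property: $(\rho',\sigma u)$ is rich for $a$ for every $u\in\Gamma^*$ that is
obtained from $\zero w$ by changing only letters of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For empty $\rho$ we have $X_\rho=\Gamma^\omega$ by
Lemma~\ref{lem:local}(1). Richness passes to extensions of $\sigma$ by
definition, and any element of $X_\rho\cap[\sigma']$ provides the required
local run.

(2) The set $X_\rho\cap[\sigma\zero]$ is non-meagre. It is the union of the
countably many sets $X_{\rho'}\cap[\sigma\zero]$, where $\rho'$ extends $\rho$
and has length $\ell$. Fix $\rho'$ for which this set is non-meagre. Let $O$
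be the union of all cylinders inside $[\sigma\zero]$ whose intersection with
$X_{\rho'}$ is meagre. As there are countably many cylinders,
$X_{\rho'}\cap O$ is meagre. If $O$ were dense in $[\sigma\zero]$, then
$[\sigma\zero]\setminus O$ would be nowhere dense, and
$X_{\rho'}\cap[\sigma\zero]$ would be meagre. Hence some cylinder
$[\sigma\zero w]$ is disjoint from $O$. After lengthening $w$ if necessary,
$(\rho',\sigma\zero w)$ is rich.

Now let $u$ be as stated. The map $\sigma\zero w\eta\mapsto\sigma u\eta$ is a
homeomorphism from $[\sigma\zero w]$ onto $[\sigma u]$. It changes the values
of no variable other than $v_b$, so by Lemma~\ref{lem:local}(2) it preserves
membership and non-membership in $X_{\rho'}$. Hence $(\rho',\sigma u)$ is
rich.\qed
\end{proof}

In the proofs below, a \emph{run of $M'$ along $\sigma$} is a family
$\rho=(\rho_i)_{i\in C}$ of local runs along $\tau_\sigma$ that all have the
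same length. By Lemma~\ref{lem:local}(1) it is a run of $M'$ whose projection
is an initial segment of $\tau_\sigma$.

\subsection{Cycles}

\begin{lemma}\label{lem:cycle}
If the blind graph of $\Arch$ has a cycle, then there is a decidable machine
$M$ over $\Arch$ with the following property. For every computable ordinal
$\alpha$ there is a decidable $\varphi$ with $M\models\Conv(\varphi)$ such
that every variant for $\Conv(\varphi)$ on every modular refinement of $M$ has
height greater than $\alpha$.
\end{lemma}

The key is the order of the choices in Lemma~\ref{lem:rich}(2). A component
may predict as far ahead as it likes, but the letters of a component that it
does not read can be chosen after the prediction. We use them to announce that
the whole predicted stretch counts as a single step down a well-order.

\begin{proof}
Name the cycle $1\to2\to\dots\to r\to1$ and read $r+1$ as $1$. Let $M$ be the
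machine in rounds in which each of these components may append any natural
number. So $\Gamma=\mathbb N^r$, and $\zero=(0,\dots,0)$. Every component
needs to read only itself.

Fix a computable bijection $\langle\cdot,\cdot\rangle$ from $\mathbb N^2$ to
$\mathbb N$. A \emph{block} with \emph{label} $e$ is a word $g\,g_1\cdots g_n$
such that the letters of the round $g$ add up to $\langle n,e\rangle$. Every
trace splits uniquely into blocks. Take a decidable well-order $\prec$ on
$\mathbb N$ of type at least $r\cdot(\alpha+1)$, and let $o(e)$ be the ordinal
position of $e$ in it. Let $\varphi$ say that the labels of the blocks
completed so far are strictly $\prec$-decreasing. On every trace $\varphi$
eventually becomes false and stays false, so $M\models\Conv(\varphi)$.

Let $t$ be a variant on a modular refinement $M'$. For $\beta\le\alpha+1$, a
\emph{$\beta$-position} is a pair $(\rho,\sigma)$ such that
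\begin{itemize}
\item $\sigma$ is a concatenation of blocks whose labels $e$ are strictly
decreasing and satisfy $o(e)\ge r\cdot\beta$, and
\item $\rho$ is a run of $M'$ along $\sigma$, and $(\rho_a,\sigma)$ is rich for
$a$ for all $1\le a\le r$.
\end{itemize}
Its \emph{length} is that of $\rho$. All states of $\rho$ satisfy $\varphi$.

We claim that for $\gamma<\beta$ every $\beta$-position of length $\ell$
extends to a $\gamma$-position of length $\ell+1$. Put $\sigma_0=\sigma$. For
$a=1,\dots,r$ in turn, apply Lemma~\ref{lem:rich}(2) to $(\rho_a,\sigma_{a-1})$
with $b=a+1$ and length $\ell+1$. This yields $\rho_a'$ and $w_a$. Let $e_a$
satisfy $o(e_a)=r\cdot\gamma+(r-a)$. In the first round of $\zero w_a$ change
the letter of $a+1$ to $\langle|w_a|,e_a\rangle$. The result $u_a$ is a block
with label $e_a$. With $\sigma_a=\sigma_{a-1}u_a$, the pair
$(\rho_a',\sigma_a)$ is rich for $a$.

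By Lemma~\ref{lem:rich}(1), all $(\rho'_a,\sigma_r)$ are rich. The labels
remain decreasing because $r\cdot\gamma+r\le r\cdot\beta$. The local runs of
the constant components extend by Lemma~\ref{lem:local}(3). This proves the
claim.

By induction on $\beta$, the last state of a $\beta$-position of positive
length has $t\ge\beta$: by the claim it has, for every $\gamma<\beta$, a
successor with $t\ge\gamma$. The empty run and the empty word form an
$(\alpha+1)$-position. So there is an $\alpha$-position of length $1$, and its
state has $t\ge\alpha$.\qed
\end{proof}

For convergence the unbounded choice is essential in this lemma, by K\"onig's
lemma. For divergence it is not, because a machine may wait indefinitely
without violating the property.

\begin{lemma}\label{lem:div}
Let $1,\dots,r$ be distinct components of $\Arch$, not necessarily in $U$,
such that each $a$ does not read $a+1$, where $r+1$ stands for $1$. There is a
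decidable machine $M$ over $\Arch$, in which no component ever has more than
two options, with the following property. For every computable ordinal
$\alpha$ there is a decidable $\psi$ with $M\models\Div(\psi)$ such that every
variant for $\Div(\psi)$ on every modular refinement of $M$ has height greater
than $\alpha$.
\end{lemma}

\begin{proof}
Let $M$ be the machine in rounds with $\Gamma=\{0,1\}^r$ and
$\zero=(0,\dots,0)$. The \emph{parity} of a round is the sum of its letters
modulo $2$. Split the sequence of parities, from the left, into \emph{codes}
$0^p10^e1$ with \emph{label} $e$, possibly leaving an unfinished remainder.
Take a decidable well-order $\prec$ on $\mathbb N$ of type greater than
$\alpha$. Let $\psi$ be false exactly in those states in which a code has just
been completed and the labels so far are strictly $\prec$-decreasing. Then
$M\models\Div(\psi)$.

Define $\beta$-positions as before, except that the parities of $\sigma$ must
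now consist of codes followed by zeros, with decreasing labels $e$ satisfying
$o(e)\ge\beta$. Let $(\rho,\sigma)$ be one and let $\gamma<\beta$. Obtain
$\sigma_0$ from $\sigma$ by appending rounds with parities $10^e1$, where
$o(e)=\gamma$. For $a=1,\dots,r$ apply Lemma~\ref{lem:rich}(2) to
$(\rho_a,\sigma_{a-1})$ with $b=a+1$ and length $r|\sigma_0|+2$. Choose the
letters of $a+1$ in $u_a$ so that all its rounds have parity $0$, and put
$\sigma_a=\sigma_{a-1}u_a$. Extending the local runs of the constant
components as before, we obtain a $\gamma$-position.

The new part of its run includes the step from time $r|\sigma_0|$, when $\psi$
is false. A variant decreases in that step and never increases. So by
induction the last state of a $\beta$-position of positive length has
$t\ge\beta$. Starting from the empty $(\alpha+1)$-position we find a state
with $t\ge\alpha$.\qed
\end{proof}

\subsection{Paths}

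\begin{lemma}\label{lem:path}
Let the blind graph of $\Arch$ be acyclic and contain a path on $k$ vertices.
There are a decidable machine $M$ over $\Arch$ and a decidable $\varphi$ with
$M\models\Conv(\varphi)$ such that every variant for $\Conv(\varphi)$ on every
modular refinement of $M$ has height at least $\omega\cdot k$.
\end{lemma}

The last component of a path may read all the others, so we cannot keep it
rich. We therefore give up the components one at a time, starting from the end
of the path, and gain one copy of $\omega$ at each stage. The difficulty is
that a component which has been given up can use its remaining choices to send
signals to those which are still rich. We prevent this by letting earlier
components issue commands that leave the later ones no choice.

\begin{proof}
Name the path $1\to2\to\dots\to k$. If $b<c$, then $c$ reads $b$, as an edge
$c\to b$ would close a cycle.

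\textbf{The machine.}
We define a machine in rounds with $r=k$. By downward recursion, the alphabet
of component $c$ is
\[
\Sigma_c=\mathbb N\times\bigl(\{\bot\}\cup
(\Sigma_{c+1}\times\dots\times\Sigma_k)\bigr),
\]
where the empty product contains just the empty tuple. A letter $(n,d)$ has
the \emph{number} $n$, and it \emph{carries the command} $d$ if $d\ne\bot$.
Component $c$ may append any letter in $\Sigma_c$, unless the letter of some
$b<c$ in the current round carries a command. In that case $c$ must append the
entry for $c$ in the command of the least such $b$. This is a machine over
$\Arch$. Let $\zero$ be the round in which all letters are $(0,\bot)$.

A \emph{block} is now a word $g\,g_1\cdots g_n$ such that the numbers in $g$
add up to $n$. Let $\varphi$ say that at most $k^2$ blocks have been
completed. Every trace splits into infinitely many blocks, so
$M\models\Conv(\varphi)$.

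For $w\in\Gamma^*$ and $1\le b\le k$ we obtain a word $B_b(w)$ from $\zero w$
as follows. First set the number of $b$ in the first round to $|w|$. Then, in
each round $(x_1,\dots,x_k)$ in which none of $x_1,\dots,x_{b-1}$ carries a
command, replace the second entry of $x_b$ by the command
$(x_{b+1},\dots,x_k)$. The modified rounds lie in $\Gamma$, and we have:
\begin{itemize}
\item[(B1)] $B_b(w)$ is a block that differs from $\zero w$ only in letters of
$b$.
\item[(B2)] In every round of $B_b(w)$ the letter of some component $\le b$
carries a command. Hence each $c>b$ has only one option in every step of
$B_b(w)$.
\end{itemize}

\textbf{Positions.}
Let $t$ be a variant on a modular refinement $M'$. For $0\le j\le k$, a
\emph{$j$-position} is a pair $(\rho,\sigma)$ such that
\begin{itemize}
\item $\sigma$ is a concatenation of at most $k(k-j)$ blocks, and $\rho$ is a
run of $M'$ along $\sigma$,
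\item $(\rho_a,\sigma)$ is rich for $a$ for all $1\le a\le j$, and
\item for every $i\in C\setminus\{1,\dots,j\}$ the local run $\rho_i$ extends
to a full local run along $\tau_\sigma$.
\end{itemize}
All states of $\rho$ satisfy $\varphi$. The empty run and the empty word form
a $k$-position, by Lemmata~\ref{lem:local}(1) and~\ref{lem:rich}(1).

We claim that for $j\ge1$ and $m\in\mathbb N$ every $j$-position of length
$\ell$ extends to a $(j-1)$-position of length $\ell+m$. Put
$\sigma_0=\sigma B_1(\zero^m)$, so that $\tau_{\sigma_0}$ has length at least
$\ell+m$. For $a=1,\dots,j-1$ in turn, apply Lemma~\ref{lem:rich}(2) to
$(\rho_a,\sigma_{a-1})$ with $b=a+1$ and length $\ell+m$. This yields
$\rho_a'$ and $w_a$, and we put $\sigma_a=\sigma_{a-1}B_{a+1}(w_a)$. By (B1)
the pair $(\rho_a',\sigma_a)$ is rich for $a$.

Let $\sigma'=\sigma_{j-1}$. It has $j\le k$ more blocks than $\sigma$, and
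$(\rho_a',\sigma')$ is rich for all $a<j$. By Lemma~\ref{lem:rich}(1),
$\rho_j$ extends to a full local run along $\tau_{\sigma'}$. Now let
$i\in C\setminus\{1,\dots,j\}$. By assumption $\rho_i$ extends to a full local
run along $\tau_\sigma$. Each added block has the form $B_b(w)$ with $b\le j$.
So $i$ has only one option in each added step, by (B2) if $i$ lies on the path
and because it is constant otherwise. By Lemma~\ref{lem:local}(3) its local
run extends to a full one along $\tau_{\sigma'}$. For $j$ and for all these
$i$, take the initial segment of length $\ell+m$ as the new local run. This
proves the claim.

\textbf{The bound.}
By induction on $j$, the last state of a $j$-position of positive length has
$t\ge\omega\cdot j$. This is trivial for $j=0$. For $j\ge1$ and every $m$, the
claim gives $m$ steps from that state, all taken from states satisfying
$\varphi$, to a state with $t\ge\omega\cdot(j-1)$. So its own value is at
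least $\omega\cdot(j-1)+m$ for all $m$.

Finally, the empty $k$-position extends to a $(k-1)$-position of length $m+1$
for every $m$. The first state of that position has
$t\ge\omega\cdot(k-1)+m$. Hence the height of $t$ is at least
$\omega\cdot k$.\qed
\end{proof}

\subsection{The Classification}

Let $h(\Arch)$ be the least ordinal $\beta$ with the following property:
whenever a machine over $\Arch$ satisfies $\Conv(\varphi)$, it has a modular
refinement with a variant for $\Conv(\varphi)$ of height at most $\beta$. The
preceding lemmata determine this ordinal for every architecture.

\begin{theorem}\label{thm:main}
If the blind graph of $\Arch$ is acyclic and its longest path has $k$
vertices, then $h(\Arch)=\omega\cdot k$. If it has a cycle, then
$h(\Arch)=\wck$. The values remain the same if the refinements are required to
be definable.
\end{theorem}

\begin{proof}
The acyclic case follows from Lemmata~\ref{lem:upper} and~\ref{lem:path}. In
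the cyclic case Lemma~\ref{lem:cycle} gives $h(\Arch)\ge\wck$. For the converse
no refinement is needed. If $M\models\Conv(\varphi)$, the steps from reachable
states satisfying $\varphi$ form a relation without infinite paths, and this
relation is arithmetical under a standard coding of $\HF(A)$. By the
boundedness theorem, an arithmetical well-founded relation has height below
$\wck$ \cite{sacks}. Its rank function is a variant.\qed
\end{proof}

The variants of \cite{frs} have height at most $\omega$, and the variant in
Lemma~\ref{lem:upper} is a natural number if $k=1$. This gives the precise
extent to which the buffer lemma can be made modular.

\begin{corollary}
The following are equivalent for an architecture $\Arch$.
\begin{enumerate}
\item Every machine over $\Arch$ that satisfies $\Conv(\varphi)$ has a
definable modular refinement with a definable variant for $\Conv(\varphi)$
that takes values in $\HF(A)$, ordered as in \cite{frs}.
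\item All components with unbounded choice read one another.
\end{enumerate}
\end{corollary}

If reading is transitive, as in an information flow policy, it is a preorder
on $U$. Two incomparable components form a cycle in the blind graph. If there
are none, the edges lead exactly from lower to higher equivalence classes.

\begin{corollary}
Let reading be transitive. If it is a total preorder on $U$ with $k$
equivalence classes, then $h(\Arch)=\omega\cdot k$. Otherwise
$h(\Arch)=\wck$.
\end{corollary}

Without transitivity it is not enough that of any two components one reads the
other. For instance, a ring of three components with unbounded choice, each
reading only itself and its predecessor, has $h(\Arch)=\wck$.

\section{Conclusion}\label{sec:conclusion}

We determined the height of the convergence variants that modular refinement
can provide for synchronous Event-B machines. The natural-number variants of
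the buffer lemma depend on the components with unbounded choice all reading
one another. If the blind graph has edges but no cycle, a natural number
together with one of $k$ phases suffices, and $k$ is optimal. If it has a
cycle, modular refinement does not improve the worst-case bound at all. The
same statements hold for existence conditions $\square\lozenge\varphi$, as
these are convergence conditions.

The results concern the existence of variants in the standard structure
$\HF(A)$. As with the buffer lemma, the proof that the refinement loses no
trace uses the convergence of the original machine, so the construction does
not by itself establish convergence. The lower bounds use that auxiliary
variables are private and initialised separately, and those for paths also use
that a refinement cannot block.

For divergence we proved only lower bounds. Besides Lemma~\ref{lem:div}, the
bounds of Lemmata~\ref{lem:cycle} and~\ref{lem:path} carry over, because their
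machines satisfy $\Div(\neg\varphi)$ and every variant for this property is a
variant for $\Conv(\varphi)$. The exact heights for divergence, and those for
asynchronous composition or shared auxiliary variables, remain open.

\end{document}
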